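# Continuous Supervision on Subset Sum Needs Nearly One Dimension per Superposed Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous supervised training (CSFT) teaches a language model to output a superposition of $B$ reasoning states. We ask how wide the softmax head must be to do this on the Minimum Non-Negative Sum task with $m$ uniformly random inputs. The targets of this task are highly structured: for $m$-bit inputs, a continuous token of dimension $O(m^2)$ can store any of them. We show that emitting them is far more expensive. For superpolynomial and subexponential budgets, the required dimension is $B^{1\pm o(1)}$. Below it, the best achievable cross-entropy is asymptotically that of uniform guessing, whatever the architecture and precision. At the full budget the required dimension is $2^{\Theta(m)}$. For sufficiently large inputs, this last cost is caused by the loss itself. We construct a head of dimension $2^{\widetilde O(\sqrt m)}$ that represents the full superposition with vanishing total variation error. Minimizing the CSFT loss over that same head puts vanishing probability on the reachable states, and smoothing the model's output removes the failure.

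## 1 Introduction

Chain of thought with continuous tokens allows a model to carry several reasoning traces at once [Hao et al., 2024; Zhu et al., 2025]. In the CoT2 framework of Gozeten et al. [2025], a continuous token is a softmax-weighted average of token embeddings. Their training method, CSFT, fits the softmax to the states visited by the best $B$ trajectories of a search problem. On the Minimum Non-Negative Sum (MNNS) task, they observe that the best budget $B$ depends on the embedding dimension $d$. They explain this by a packing bound: decoding every $B$-subset of $v$ states with a fixed margin requires $d=\Omega(B\log(v/B))$.

MNNS, however, produces very few of these subsets. With $m$ input numbers of size at most $W$, there are at most $mW^m$ targets for a given budget. By the Johnson–Lindenstrauss lemma, embeddings of dimension $O(m\log W)$ separate them as well as one-hot embeddings do, up to a factor of two. Counting therefore cannot explain any tradeoff on this task beyond that dimension.

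CSFT requires more than storage, since the model must also *emit* each superposition through its softmax. This raises the question we study: **how wide must a softmax head be to emit the superpositions that MNNS actually produces?** Our contributions are as follows.

- **A nearly tight tradeoff on random instances.** Dimension $2B$ fits every target. Slightly below dimension $B$, no head improves on uniform guessing to leading order. The bounds match up to a factor $\mathrm{poly}(m)$ for $B\le 2^{\sqrt m}$, and up to $B^{O(\beta)}\mathrm{poly}(m)$ for $B=2^{\beta m}$.
- **Consequences for sampling.** Below the threshold, a model that minimizes the CSFT loss gives vanishing probability to the reachable states. Almost all tokens drawn by multi-token sampling are then invalid.
- **A narrow head that CSFT cannot use.** At the full budget and for $W=m^{2m}$, dimension $\exp(O(\sqrt m\log^2m))$ suffices in total variation, while cross-entropy requires $2^{\Theta(m)}$. Mixing a small uniform component into the output closes this gap.

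Section 2 gives the setup, Section 3 the tradeoff, and Section 4 the narrow head. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendix.

## 2 Problem Setup

**Notation.** We write $[W]=\{1,\dots,W\}$. Logarithms are natural unless a base is shown. Entropy is $H$, and cross-entropy is $\mathrm{CE}(\alpha,q)=-\sum_s\alpha(s)\log q(s)$. Limits are taken as $m\to\infty$, and all other parameters may depend on $m$. "With high probability" means with probability $1-o(1)$.

**Task and supervision.** The inputs $a_1,\dots,a_m$ are independent and uniform on $[W]$. A trajectory is a sign pattern $\sigma\in\{\pm1\}^m$, and its state at step $t$ is $S_t(\sigma)=\sum_{i\le t}\sigma_ia_i$. The vocabulary is $\{-mW,\dots,mW\}$, of size $v=2mW+1$. Following Gozeten et al., let $\Pi_B$ consist of $B$ trajectories with the smallest $|S_m|$, under any fixed tie-breaking rule. The CSFT target at step $1\le t<m$ is
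$$\alpha_t^*(s)=\frac1B\,\#\{\sigma\in\Pi_B:S_t(\sigma)=s\}.$$
The *full budget* is $B=2^m$.

**Output head.** A head $U$ of dimension $d\ge1$ assigns a vector $u_s\in\mathbb R^d$ to each token. On hidden state $h\in\mathbb R^d$ it outputs $q_h(s)\propto\exp\langle u_s,h\rangle$. A bias term counts as one dimension. The head is shared by all inputs, but we allow $h$ to be an arbitrary function of the input. Thus
$$\mathcal L_t(U)=\inf_{h\in\mathbb R^d}\mathrm{CE}(\alpha_t^*,q_h)$$
bounds from below the step-$t$ loss of every model with head $U$. We always have $H(\alpha_t^*)\le\mathcal L_t(U)\le\log v$, where the upper bound comes from the uniform output $h=0$.

**Assumption 1.** $\log W/\log m\to\infty$ and $WB/2^m\to\infty$.

The second condition ensures that $\Pi_B$ is not mostly decided by tie-breaking. Both conditions hold when $W\ge2^m$ and $B\to\infty$.

## 3 Budget–Embedding Dimension Tradeoff on MNNS

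### 3.1 The Dimension Needed to Fit the Targets

We first record an upper bound, which follows from the classical neighborliness of cyclic polytopes [Gale, 1963].

**Proposition 1 (Sufficient dimension).** *There is a head of dimension $2\min(B,2^t)$ with $\mathcal L_t(U)=H(\alpha_t^*)$ for every input.*

This head ignores the arithmetic of the task. Our main result limits what any other head can save.

**Proposition 2 (Necessary dimension).** *There is an absolute constant $C$ with the following property. Let $b=\log_2B$ and $n=\min(t,m-t)$. Suppose that Assumption 1 and one of the following hold:*

1. $d\le m^{-14}\,B\,2^{-Cb^2/n}$;
2. $d\le m^{-14}\min(B,2^n)^{1/2}$;
3. $B=2^m$ *and* $d\le m^{-15}\,2^{t/2}$.

*Then, for any heads $U$ of dimension $d$, the ratio $\mathcal L_t(U)/\log v$ tends to $1$ in probability.*

To interpret this, take $W=4^m$. Every target then has entropy at most $\frac12\log v$, so Propositions 1 and 2 locate a transition from a perfect fit to no gain over guessing.

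- **Moderate budgets.** At the middle step and for $B\le2^{O(\sqrt{m\log m})}$, the transition lies between $B/\mathrm{poly}(m)$ and $2B$.
- **Exponential budgets.** At the middle step and for $B=2^{\beta m}$ with $\beta\le\frac12$, it lies between $B^{\max(1/2,\,1-O(\beta))}/\mathrm{poly}(m)$ and $2B$.
- **Full budget.** At the last intermediate step, it lies between $2^{m/2}/\mathrm{poly}(m)$ and $2^m$.

In all three cases, dimension $O(m^2)$ is enough to store the targets.

The proof shows that the supervised states behave like a $k$-wise independent sample once a few low Fourier frequencies are removed. Here $k$ can be as large as $\min(b,\Omega(n/b))$. This much independence prevents any function $-\log q_h$ from being small on the sample and large on the surrounding tokens.

### 3.2 What a Trained Model Emits

A large cross-entropy could in principle come from a few badly predicted states. At the optimum, the failure is much broader.

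**Proposition 3 (CSFT loses the superposition).** *Under the hypotheses of Proposition 2, fix $\gamma>0$. With high probability, every $h$ with $\mathrm{CE}(\alpha_t^*,q_h)\le\mathcal L_t(U)+\varepsilon$ satisfies*
$$q_h(T)\le o(1)+\sqrt{\varepsilon/2}\qquad\text{for all sets $T$ with }|T|\le v^{1-\gamma}.$$

If $2^t\le v^{1-\gamma}$, we may take $T$ to be the set of all reachable partial sums. The multi-token sampling decoder of Gozeten et al. averages $K$ tokens drawn from $q_h$. Near the CSFT optimum, the expected fraction of these tokens that are reachable tends to zero, for every $K$.

## 4 A Narrow Head for the Full Budget

One might conclude that narrow heads cannot represent the superposition at all. At the full budget this conclusion is false.

**Proposition 4 (Narrow head).** *Let $B=2^m$, $W\ge m^{2m}$ and $L=\lceil2\log_2v\rceil$. There is a head of dimension $\exp(O(\sqrt L\log^{3/2}L))$ such that, with high probability, every step $t<m$ has a hidden state $h$ with*
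$$\mathrm{TV}(\alpha_t^*,q_h)=O(L^{-3})\qquad\text{and}\qquad\mathrm{KL}(\alpha_t^*\,\|\,\bar q_h)=O(L^{-2}),$$
*where $\bar q_h=(1-L^{-2})\,q_h+L^{-2}/v$.*

The features of this head are the low-degree monomials in the binary digits of the token, after a fixed shift.

For $W=m^{2m}$ its dimension is $\exp(O(\sqrt m\log^2m))$, so Propositions 2 and 3 apply to it at every step $t\ge m^{2/3}$. The same head then behaves in opposite ways under two losses.

- **CSFT loss.** Minimizing $\mathrm{CE}(\alpha_t^*,q_h)$ to within $o(1)$ gives $\mathrm{TV}(\alpha_t^*,q_h)=1-o(1)$, by Proposition 3.
- **Smoothed loss.** Minimizing $\mathrm{CE}(\alpha_t^*,\bar q_h)$ to within $o(1)$ gives $\mathrm{TV}(\alpha_t^*,q_h)=o(1)$, by Proposition 4 and Pinsker's inequality.

The accurate solution gives extremely small probability to a vanishing fraction of the reachable states. Unsmoothed cross-entropy penalizes those few states so heavily that it prefers an output of nearly maximal entropy.

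## 5 Related Work

The closest results on continuous reasoning are the packing bound of Gozeten et al. [2025] and the capacity bounds of Dinh and Pham [2026]. These concern the recovery of arbitrary subsets, or threshold decoding of random spherical codes. Rizvi-Martel et al. [2026] and Backour [2026] study how superpositions collapse in trained models and under softmax feedback. Our lower bound holds for every head, on random instances of one fixed task.

The rank constraint of a softmax head was identified by Yang et al. [2018], and Chang and McCallum [2022] connected it to multimodal targets. Zucchet et al. [2026] show that representing all uniform distributions with a given support size requires dimension linear in that size. Rauh [2013] studies the largest divergence of an arbitrary distribution from an exponential family. These worst-case results choose their targets freely. The MNNS targets at a given step cannot shatter more than $m\log_2W$ tokens, and Proposition 2 can exceed this number exponentially.

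Our lower bound uses the reweighting lemma of Cohen et al. [2015]. Controlling a whole subspace through moments of its projection kernel follows the approach of Cohen and Peng [2015]. Fourier moment calculations for random number partitioning were developed by Borgs et al. [2001, 2009], and our count of sign vectors in a span is a weak form of a result of Odlyzko [1988].

Our construction combines Riesz products and Fourier sampling [Bruck and Smolensky, 1992] with a polynomial that is accurate only on the typical range of a linear form. That last idea was used by Alman and Williams [2017] for the Hadamard matrix, and Malykhin [2024] obtained low-dimensional approximations of trigonometric functions in measure. Kang and Hashimoto [2020] proposed loss truncation to reduce the sensitivity of cross-entropy to rare examples.

## 6 Conclusion

On random MNNS instances with subexponential budgets, fitting the CSFT targets takes nearly one output dimension per trace, although polynomially many dimensions can store them. At the full budget and for large inputs, smoothing the output reduces the width from exponential to subexponential.

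We have not determined the exact exponent at the full budget, which lies between $1/2$ and $1$. Proposition 4 does not cover smaller budgets or $W=2^{O(m)}$. The results are asymptotic and do not predict the thresholds in small experiments.

Finally, our bounds concern the loss and the emitted distribution, and they do not bound final-answer accuracy. With tied input and output embeddings, the optimal output has the correct mean embedding (Appendix A.4). Deterministic feedback can therefore remain correct even when the sampled tokens are invalid.

## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- A. Backour. The dynamics of continuous mixture collapse in language models. arXiv:2609.02049, 2026.
- C. Borgs, J. Chayes, and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 2001.
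- C. Borgs, J. Chayes, S. Mertens, and C. Nair. Proof of the local REM conjecture for number partitioning I. *Random Structures & Algorithms*, 2009.
- J. Bruck and R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Computing*, 1992.
- H.-S. Chang and A. McCallum. Softmax bottleneck makes language models unable to represent multi-mode word distributions. *ACL*, 2022.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.
- M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- Dinh Minh Hai and Pham Tien Kha. Structural limits of parallel search in continuous chain-of-thought. arXiv:2612.26327, 2026.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Symposia in Pure Mathematics* VII, 1963.
- H. A. Gozeten, M. E. Ildiz, X. Zhang, H. Harutyunyan, A. S. Rawat, and S. Oymak. Continuous chain of thought enables parallel exploration and reasoning. arXiv:2505.23648, 2025.
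- S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.
- D. Kang and T. Hashimoto. Improved natural language generation via loss truncation. *ACL*, 2020.
- Yu. Malykhin. Widths and rigidity. *Sbornik: Mathematics*, 2024.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combinatorial Theory A*, 1988.
- J. Rauh. Optimally approximating exponential families. *Kybernetika*, 2013.
- M. Rizvi-Martel, G. Rabusseau, and M. Mosbach. The illusion of superposition? A principled analysis of latent thinking in language models. arXiv:2604.06374, 2026.
- Z. Yang, Z. Dai, R. Salakhutdinov, and W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.
- H. Zhu et al. Reasoning by superposition: A theoretical perspective on chain of continuous thought. arXiv:2505.12514, 2025.
- N. Zucchet, H. D. Lee, and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

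# Appendix

## A Theoretical Details

Appendix A.1 replaces the top-$B$ rule by a deterministic threshold, and A.2 bounds moments of the resulting states. Appendix A.3 proves Proposition 2, A.4 proves Propositions 1 and 3, and A.5 proves Proposition 4. Throughout, $m$ is sufficiently large.

We repeatedly use the following fact.

**(F)** *Any $j$ linearly independent linear forms in $a_1,\dots,a_m$ take prescribed values with probability at most $W^{-j}$.*

To see this, choose $j$ coordinates on which the forms are independent and condition on the others. At most one value of the chosen coordinates works.

### A.1 Replacing the Top-$B$ Rule by a Threshold

**Proposition 5.** *Suppose Assumption 1 holds and $B\to\infty$. Fix $\delta\in(0,1/10)$. There is a deterministic integer $1\le\theta<mW$ with $2^m\theta/W\le mB$ such that, with high probability, the set*
$$\mathcal S=\{\sigma:1\le|S_m(\sigma)|\le\theta\}$$
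*is contained in $\Pi_B$ and has at least $(1-2\delta)B$ elements.*

*Proof.* Let $Q(\theta)=\#\{\sigma:|S_m(\sigma)|\le\theta\}$. Choose the largest integer $\theta$ with $\mathbb EQ(\theta)\le(1-\delta)B$. By (F), $\mathbb EQ(0)$ and all increments of $\mathbb EQ$ are at most $2^{m+1}/W=o(B)$. Hence $\theta\to\infty$ and $\mathbb EQ(\theta)=(1-\delta-o(1))B$.

Multiplying the inputs by independent random signs leaves $Q$ unchanged, so we do this. Let $Y_r$ be a sum of $r$ signed inputs, and let $\tau^2=\mathbb Ea_1^2\in[W^2/3,W^2]$. We use the local limit theorem
$$\sup_{x\in\mathbb Z}\Big|\tau\sqrt r\,\mathbb P(Y_r=x)-\frac{e^{-x^2/(2\tau^2r)}}{\sqrt{2\pi}}\Big|\to0\qquad(r,W\to\infty).\tag{1}$$
It holds without any relation between $r$ and $W$. Indeed, the characteristic function of a signed input at $2\pi y$, for $|y|\le\frac12$, has modulus at most
$$\Big|\frac{\sin\pi Wy}{W\sin\pi y}\Big|\le(1+\kappa W^2y^2)^{-1/2}$$
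for an absolute $\kappa>0$. Since also $a_1/\tau\le\sqrt3$, dominated convergence applies to the rescaled inversion integral and gives (1).

We have $\mathbb P(|Y_m|\le\theta)\le1-\delta$, so Chebyshev's inequality shows that $x=\theta/(\tau\sqrt m)$ is bounded. In particular $\theta<mW$. By (1), for a standard normal $Z$,
$$\mathbb P(|Y_m|\le\theta)=(1+o(1))\,\mathbb P(|Z|\le x)=\Omega_\delta\big(\theta/(W\sqrt m)\big).$$
It follows that $2^m\theta/W=O_\delta(\sqrt m\,B)\le mB$.

Two patterns at Hamming distance $u$ have final sums $Y+Y'$ and $Y-Y'$, where $Y$ and $Y'$ are independent and distributed as $Y_{m-u}$ and $Y_u$. Both patterns are counted by $Q(\theta)$ exactly when $|Y|+|Y'|\le\theta$. We split the pairs into three classes.

- If $|u-m/2|\le m^{2/3}$, then (1) and rotation invariance of the planar Gaussian give probability $(1+o(1))\mathbb P(|Z|\le x)^2$.
- The other pairs with $0<u<m$ form a fraction at most $2e^{-2m^{1/3}}$ of all pairs. By (F), each has probability at most $(3\theta/W)^2$. Together they contribute $o(B^2)$.
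- The pairs with $u\in\{0,m\}$ contribute at most $2B$.

Thus $\operatorname{Var}Q(\theta)=o(B^2)$. With high probability, $Q(\theta)\le B$ and $Q(\theta)-Q(0)\ge(1-2\delta)B$. These two inequalities give the two claims. ∎

### A.2 Moments of the Supervised States

Put $M=2mW$ and identify $\Omega=\{-mW,\dots,mW-1\}$ with $\mathbb Z_M$. All states at steps $t<m$ lie in $\Omega$. Norms $\|\cdot\|_p$ and averages $\operatorname{avg}$ refer to the uniform probability measure on $\Omega$.

Write $e(x)=e^{2\pi ix}$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. For $\omega\in\Gamma=(\frac1M\mathbb Z)/\mathbb Z$, set $\hat f(\omega)=\operatorname{avg}_sf(s)e(-\omega s)$.

Call $\omega$ *low* if $\|2\omega\|_{\mathbb T}<2m/W$, and *high* otherwise. There are at most $8m^2$ low frequencies. Let $f=f^{\rm lo}+f^{\rm hi}$ be the corresponding orthogonal decomposition, and define
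$$X(f)=\frac1B\sum_{\sigma\in\mathcal S}f^{\rm hi}(S_t(\sigma)).$$

**Proposition 6.** *There are absolute constants $c\in(0,1)$ and $C'$ with the following property. Let $\theta$ be as in Proposition 5, and suppose $B\ge m^{14}$ and $8m^2\le A\le B$. Put $N=\min(B,2^n)$. If $\|f\|_\infty\le A$ and $\|f\|_2^2\le A$, then*
$$\big(\mathbb EX(f)^k\big)^{1/k}\le C'm^3\sqrt{A/N}$$
*for $k=2$ and for every positive even $k\le\min(b,cn/b)$.*

*Proof.* Let $g=f^{\rm hi}$. Then $\|g\|_2^2\le A$. Also $\|f^{\rm lo}\|_\infty\le\sqrt{8m^2}\,\|f\|_2\le A$, so $\|g\|_\infty\le2A$.

Put $I=\{1,\dots,\theta\}$ and $\mu=mB$, so that $\theta/W\le\mu2^{-m}$. It suffices to bound
$$Y=\sum_\sigma g(S_t(\sigma))\,\mathbf 1_I(S_m(\sigma)),$$
because $BX(f)$ is the sum of $Y$ and the same expression for $s\mapsto g(-s)$.

**Step 1: A Fourier bound.** For a tuple $(\sigma^1,\dots,\sigma^j)$ with $j\le m$, call $c_i=(\sigma_i^1,\dots,\sigma_i^j)$ its $i$th *column*. The columns form two *blocks*, $i\le t$ and $i>t$.

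Let $\phi(x)=|\mathbb Ee(xa_1)|\le\min\{1,1/(2W\|x\|_{\mathbb T})\}$. Since $\theta<mW$, membership of $S_m$ in $I$ is determined modulo $M$. Suppose $g_1$ has only high frequencies. Expanding every factor in characters gives
$$\Big|\mathbb E\prod_{l=1}^jg_l(S_t(\sigma^l))\mathbf 1_I(S_m(\sigma^l))\Big|\le\Big(\frac\theta M\Big)^j\prod_l\|g_l\|_1\sum_{\substack{\zeta,\xi\in\Gamma^j\\ \zeta_1-\xi_1\text{ high}}}\ \prod_{i\le t}\phi(\langle c_i,\zeta\rangle)\prod_{i>t}\phi(\langle c_i,\xi\rangle).\tag{2}$$
Here $\xi_l$ is the frequency of the $l$th indicator and $\zeta_l-\xi_l$ is that of $g_l$. We need two properties of this sum.

*Decay.* Call $\zeta$ *far* if $\|2\zeta_1\|_{\mathbb T}\ge m/W$. In every term of (2), at least one of $\zeta,\xi$ is far. If $\zeta$ is far and the sign vectors $c',c''$ differ only in their first entry, then $\langle c'-c'',\zeta\rangle=\pm2\zeta_1$. Therefore
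$$\min\{\phi(\langle c',\zeta\rangle),\phi(\langle c'',\zeta\rangle)\}\le1/m.\tag{3}$$

*Summability.* Suppose $c_1,\dots,c_j$ form a basis of $\mathbb R^j$, and let $a_i'$ be independent copies of $a_i$. Then
$$\sum_{\zeta\in\Gamma^j}\prod_{i\le j}\phi(\langle c_i,\zeta\rangle)^2=M^j\,\mathbb P\Big(\sum_{i\le j}(a_i-a_i')c_i\equiv0\bmod M\Big)=(2m)^j.$$
The last equality holds because each coordinate of the sum has size less than $M$, so the congruence forces $a_i=a_i'$ for all $i\le j$. If a set $J$ of columns contains two disjoint bases, Cauchy–Schwarz now gives
$$\sum_{\zeta\in\Gamma^j}\prod_{i\in J}\phi(\langle c_i,\zeta\rangle)\le(2m)^j.\tag{4}$$

**Step 2: The second moment.** Expand $\mathbb EY^2$ over pairs $(\sigma,\sigma')$. In each block, take the smaller of the numbers of agreements and disagreements. Call these numbers $u_1$ and $u_2$.

First suppose $u_1,u_2\ge2$. In each block, reserve two agreeing and two disagreeing columns for (4), and apply (3) to the remaining columns. By (2) and $\|g\|_1^2\le A$, the pair contributes at most
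$$A\,(2m\theta/W)^2\,(m^{2-u_1}+m^{2-u_2}).$$
The average of $m^{-u_i}$ over all pairs is at most $2((1+1/m)/2)^n\le6\cdot2^{-n}$. These pairs therefore contribute $O(m^4A\mu^22^{-n})$.

The remaining pairs form a fraction $O(m2^{-n})$ of all pairs. For them we use $|g(s)g(s')|\le(g(s)^2+g(s')^2)/2$. Unless $\sigma'$ equals $\pm\sigma$ on each block, the forms $S_t(\sigma),S_m(\sigma),S_m(\sigma')$ are independent, and likewise with the patterns exchanged. By (F), such a pair contributes at most $MA\theta^2/W^3=2mA(\theta/W)^2$. Each of the $4\cdot2^m$ exceptional pairs contributes at most $2mA\theta/W$, again by (F). In total,
$$\mathbb EY^2=O\big(m^4A(\mu+\mu^22^{-n})\big)=O(m^6AB^2/N).$$

**Step 3: Regular tuples.** Now let $2\le k\le\min(b,cn/b)$ and $j\le k$. Fix three disjoint groups of $n'=\lfloor n/3\rfloor$ columns in each block. Call a $j$-tuple *regular* if:

- **(R1)** in both blocks, each of the first two groups spans $\mathbb R^j$;
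- **(R2)** the only sign vectors in the span of $\sigma^1,\dots,\sigma^j$ are $\pm\sigma^1,\dots,\pm\sigma^j$.

We claim that at most a fraction $2^{-c_0n}$ of all $j$-tuples are irregular, for an absolute $c_0>0$ and every sufficiently small $c$.

In a uniformly random tuple, the columns are independent and uniform. A proper subspace contains at most half of the sign vectors. Until the rank reaches $j$, each new column therefore raises it with probability at least $\frac12$. As $j\le n'/4$, Hoeffding's inequality shows that (R1) fails with probability at most $4e^{-n'/8}$.

For (R2), condition on the first group and suppose it spans. At most $2^j$ vectors $\lambda\in\mathbb R^j$ satisfy $|\langle c_i,\lambda\rangle|=1$ throughout this group. Those with one nonzero entry give the vectors $\pm\sigma^l$. If $\lambda$ has two nonzero entries, varying the two corresponding signs of a column gives at least three distinct values of $\langle c_i,\lambda\rangle$. Each further column then satisfies $|\langle c_i,\lambda\rangle|=1$ with probability at most $\frac34$. So (R2) fails with conditional probability at most $2^j(3/4)^{n'}$, which proves the claim.

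**Step 4: Higher moments.** Expand $Y^k$ according to which patterns coincide. There are at most $k^k$ partitions of $[k]$. A partition with parts of sizes $k_1,\dots,k_j$ contributes the sum, over distinct $\sigma^1,\dots,\sigma^j$, of
$$\mathbb E\prod_lg(S_t(\sigma^l))^{k_l}\,\mathbf 1_I(S_m(\sigma^l)).$$
We bound three kinds of terms.

*(a) Irregular tuples.* The term vanishes if two patterns are opposite, because $I$ contains only positive numbers. Otherwise choose a maximal independent subtuple, of size $r$. It is irregular: either it is the whole tuple, or it violates (R2).

There are at most $2^k$ choices for its positions and $2^{mr-c_0n}$ for its values. Its span contains at most $2^r$ sign vectors, so the other patterns have at most $2^{k^2}$ choices. By (F), all final sums lie in $I$ with probability at most $(\theta/W)^r$. The total is at most
$$(2A\mu)^k\,2^{k+k^2-c_0n}.$$

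*(b) Regular tuples with some $k_l=1$.* Relabel so that $k_1=1$, and apply (2) with $g_l=g^{k_l}$. Sum its right side over all tuples satisfying (R1), a condition that does not involve the third groups. For fixed $\zeta,\xi$, average over the third group of a block whose frequency is far. By (3), this gives a factor at most $(3/4)^{n'}$. Then apply (4) to the first two groups of both blocks. The total is at most
$$2^{mj}(\theta/M)^j(2A)^k(2m)^{2j}(3/4)^{n'}\le(4m\mu A)^k(3/4)^{n'}.$$

*(c) Regular tuples with all $k_l\ge2$.* Here $j\le k/2$. By (R1), the $2j$ forms $S_t(\sigma^l),S_m(\sigma^l)$ are independent. By (F), the total is at most
$$2^{mj}\theta^jW^{-2j}\prod_l\big(MA(2A)^{k_l-2}\big)\le(2m\mu A)^j(2A)^{k-2j}\le(2m\mu A)^{k/2}.$$

Since $4m\mu A\le B^3$ and $k\le b$, the totals in (a) and (b) sum to at most $2^{5kb}\big(2^{-c_0n}+(3/4)^{n'}\big)$. Because $kb\le cn$, this is at most $1$ when $c$ is small. Hence
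$$\mathbb EY^k\le2k^k(2m^2BA)^{k/2}.$$
As $k\le m$ and $N\le B$, the proposition follows. ∎

### A.3 Proof of the Lower Bound

We use Lemma 1 of Cohen et al. [2015], in the following equivalent form. *For every subspace $V\subseteq\mathbb R^M$ of dimension at most $D$ and every $\alpha>0$, there is $w\in[0,1]^M$, with at most $D/\alpha$ entries different from $1$, such that the orthogonal projection onto $wV=\{wf:f\in V\}$ has all diagonal entries at most $\alpha$.*

**Proposition 7.** *Let $V\subseteq\mathbb R^\Omega$ have dimension at most $D$, and let $A>0$. There is a weight $w:\Omega\to[0,1]$, equal to $1$ outside at most $DM/A$ points, and there are functions $(K_y)_{y\in\Omega}$ with $\|K_y\|_\infty\le A$ and $\|K_y\|_2^2\le A$, such that*
$$|X(g)|\le\|g\|_1\big(A\operatorname{avg}_y|X(K_y)|^k\big)^{1/k}$$
*for every linear functional $X$, every $g\in wV$ and every $k\ge1$.*

*Proof.* Apply the lemma with $\alpha=A/M$. Let $P$ be the projection onto $wV$, and put $K_y(s)=MP_{sy}$. The norm bounds follow from $|P_{sy}|\le\sqrt{P_{ss}P_{yy}}$ and $\sum_sP_{sy}^2=P_{yy}$.

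Every $g\in wV$ satisfies $g=\operatorname{avg}_yg(y)K_y$. Hence $\|g\|_\infty\le A\|g\|_1$ and $|X(g)|\le\operatorname{avg}_y|g(y)|\,|X(K_y)|$. For $g\ne0$, apply Jensen's inequality to the density $|g|/\|g\|_1$, which is at most $A$. ∎

**Proof of Proposition 2.** We first treat conditions 1 and 2. Either one implies $B\ge dm^{14}$. Fix $\delta\in(0,1/10)$ and take $\mathcal S$ from Proposition 5.

*Choice of subspace.* Cut $\Omega$ into consecutive intervals of length $\lfloor\delta W/(60m^3)\rfloor$, the last possibly shorter. Split each interval by parity. This gives $O_\delta(m^4)$ *cells*. Let $V$ be the space of functions that are affine in $u_s$ on each cell, so that $\dim V=O_\delta(dm^4)$.

Apply Proposition 7 with $A=dm^7\in[8m^2,B]$. Then $w\ne1$ on only $O_\delta(M/m^3)$ points. Neither $w$ nor the functions $K_y$ depend on the input.

*Uniform control of $X$.* Let $Z=(A\operatorname{avg}_y|X(K_y)|^k)^{1/k}$. For every $k$ allowed in Proposition 6,
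$$\mathbb EZ\le C'm^3A^{1/k}\sqrt{A/N}.$$
Under condition 2, take $k=2$. This gives $\mathbb EZ\le C'm^{-4}$.

Under condition 1, set $C=4/c$. Since $d\ge1$, we have $cn/b\ge4$, and hence $N=B$. Let $k$ be the largest even integer at most $\min(b,cn/b)$. Then
$$A^{1/k}\le2^{b/k}\le4\cdot2^{2b^2/(cn)},$$
which gives $\mathbb EZ\le4C'm^{-1/2}$.

In both cases, with high probability the conclusion of Proposition 5 holds and
$$|X(g)|\le\delta\|g\|_1\qquad\text{for all }g\in wV.\tag{5}$$
Fix such an input.

*The low-frequency part.* Define $p(s)=B^{-1}\#\{\sigma\in\mathcal S:S_t(\sigma)=s\}$. Then $p\le\alpha_t^*$, and the total mass of $p$ lies in $[1-2\delta,1]$. The function $p^{\rm lo}$ has the same total mass. Since $|\hat p|\le1/M$, we have $|p^{\rm lo}|\le8m^2/M$. For $s,s'$ in the same cell, $s-s'$ is even, so
$$|p^{\rm lo}(s)-p^{\rm lo}(s')|\le\frac{8m^2}M\cdot\frac{2\pi m|s-s'|}W\le\frac\delta M.$$

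Let $T$ be the union of the cells on which $p^{\rm lo}\ge\delta/M$ everywhere. Outside $T$ we have $p^{\rm lo}\le2\delta/M$. Define
$$\nu=(p^{\rm lo}-\delta/M)\,\mathbf 1_{T\cap\{w=1\}}.$$
Then $0\le\nu\le8m^2/M$, and its total mass satisfies
$$|\nu|\ge(1-2\delta)-2\delta-\delta-O_\delta(1/m)\ge1-6\delta.$$

*The loss.* Fix any $h$ and let $\ell=-\log q_h\ge0$. The function $g=w\mathbf 1_T\ell$ lies in $wV$ and satisfies $0\le g\le\ell$. By (5),
$$\mathrm{CE}(\alpha_t^*,q_h)\ge\sum_sp(s)g(s)=\sum_sp^{\rm lo}(s)g(s)+X(g)\ge\sum_s\Big(p^{\rm lo}(s)-\frac\delta M\Big)g(s)\ge\sum_s\nu(s)\ell(s).$$
By Jensen's inequality,
$$\sum_s\nu(s)\ell(s)\ge|\nu|\log\frac{|\nu|}{\sum_s\nu(s)q_h(s)}\ge|\nu|\log\frac{|\nu|M}{8m^2}\ge(1-6\delta-o(1))\log v.$$
The last step uses $\log m=o(\log W)$. As $h$ and $\delta$ were arbitrary, this proves the proposition under conditions 1 and 2.

*Condition 3.* Append $m$ further random inputs. The full-budget target at step $t$ is unchanged, and now $n=t$. Extend the head to the larger vocabulary by giving old tokens the features $(u_s,0)$ and new tokens the features $(0,1)$. Sending the last coordinate of $h$ to $-\infty$ shows that the optimal loss does not increase. For large $m$ we have $d+1\le(2m)^{-14}2^{t/2}$, so condition 2 applies to the extended problem. ∎

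### A.4 Proofs for the Upper Bound and the Trained Model

**Proof of Proposition 1.** Let $r=\min(B,2^t)$ and $u_s=(s,s^2,\dots,s^{2r})$. The support $T$ of $\alpha_t^*$ has at most $r$ points. Choose a polynomial $P$ of degree less than $r$ that equals $\log\alpha_t^*$ on $T$. The head realizes the logits
$$P(s)-\lambda\prod_{x\in T}(s-x)^2$$
up to an additive constant. As $\lambda\to\infty$, their softmax tends to $\alpha_t^*$, so the loss tends to $H(\alpha_t^*)$. ∎

**Proof of Proposition 3.** We use the standard moment-matching property of exponential families, whose proof is short. Let $h_\lambda$ minimize $\mathrm{CE}(\alpha_t^*,q_h)+\lambda|h|^2$. Comparison with $h=0$ gives $\lambda|h_\lambda|^2\le\log v$. Stationarity then gives
$$\sum_s\big(q_{h_\lambda}(s)-\alpha_t^*(s)\big)u_s=-2\lambda h_\lambda\to0\qquad(\lambda\to0).$$
Any limit point $q^*$ of $q_{h_\lambda}$ therefore has the same mean feature vector as $\alpha_t^*$. Since $\log q_h(s)$ is affine in $u_s$,
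$$\mathrm{CE}(\alpha_t^*,q_h)=H(q^*)+\mathrm{KL}(q^*\|q_h)\qquad\text{for all }h.$$
Because $q^*$ is a limit of distributions $q_h$, it follows that $\mathcal L_t(U)=H(q^*)$.

If $|T|\le v^{1-\gamma}$, then $H(q^*)\le\log2+(1-\gamma q^*(T))\log v$. Proposition 2 forces $q^*(T)=o(1)$, uniformly over such sets. An $\varepsilon$-optimal $h$ has $\mathrm{KL}(q^*\|q_h)\le\varepsilon$, so Pinsker's inequality completes the proof. ∎

### A.5 Construction of the Narrow Head

**Proof of Proposition 4.** Note that $m\le L$ and $v\le2^{L/2}$. By (F), with probability at least $1-(4m+1)^m/W=1-o(1)$,
$$\sum_ic_ia_i\ne0\quad\text{for every nonzero }c\in\{-2m,\dots,2m\}^m.\tag{6}$$
Consider only such inputs, and fix $t<m$. Each integer has at most one representation $\sum_{i\le t}c_ia_i$ with $|c_i|\le m$. In particular, $\alpha_t^*$ is uniform on the set $T$ of $2^t$ reachable states.

**Step 1: A separating function with small Fourier norm.** Define
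$$\eta(c)=\frac{(m+1-|c|)_+-\mathbf 1\{c=0\}}m.$$
Then $\eta(c)=1$ for $|c|\le1$, and $0\le\eta(c)\le1-1/m$ otherwise. For $s=\sum_{i\le t}c_ia_i$ with $|c_i|\le m$, put
$$G_0(s)=\prod_{i\le t}\eta(c_i),\qquad G_j(s)=\mathbf 1\{c_j=0\}\prod_{i\ne j}\eta(c_i)\quad(1\le j\le t).$$
Set these functions to zero at all other integers, and let $G=G_0-\sum_{j=1}^tG_j$.

If some $|c_i|\ge2$, then $G\le G_0\le1-1/m$. If all $|c_i|\le1$ and some $c_i=0$, then $G\le0$. Hence
$$G=1\text{ on }T,\qquad G\le1-1/m\text{ off }T.\tag{7}$$

In this proof, write $\hat G(x)=\sum_{s\in\mathbb Z}G(s)e(-xs)$ for $x\in[0,1]$. The Fejér polynomial $F(x)=\sum_c(m+1-|c|)_+e(cx)$ is nonnegative, and $\hat\eta=(F-1)/m$. Therefore
$$\int_0^1|\hat G_0|=\int_0^1\prod_{i\le t}|\hat\eta(a_ix)|\,dx\le\int_0^1\prod_{i\le t}\frac{F(a_ix)+1}m\,dx=\Big(1+\frac2m\Big)^t\le8.$$
The last integral equals the product of the constant terms, by (6). The same bound holds for each $G_j$, so $\Lambda=\int_0^1|\hat G|\le8m\le8L$.

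**Step 2: Few frequencies.** Fourier inversion gives $G(s)=\Lambda\,\mathbb E\cos(2\pi xs+\arg\hat G(x))$, where $x$ has density $|\hat G|/\Lambda$. Put $\epsilon=L^{-6}$ and draw $r=L^{16}$ independent frequencies. By Hoeffding's inequality, their empirical average is within $\epsilon$ of $G$ at every token, except with probability at most $2v\exp(-r\epsilon^2/(2\Lambda^2))<1$.

Fix a successful draw and round each frequency to a multiple of $2^{-L}$. This adds error at most $2\pi\Lambda v2^{-L}\le\epsilon$. We obtain $x_j$ and $\varphi_j$, depending only on the input and $t$, with
$$\Big|G(s)-\frac\Lambda r\sum_{j=1}^r\cos(2\pi x_js+\varphi_j)\Big|\le2\epsilon\quad\text{for every token }s.\tag{8}$$

**Step 3: The head.** For a shift $z\in\mathbb Z_{2^L}$, write
$$(s+z)\bmod2^L=\sum_{i=0}^{L-1}2^i\,\frac{1+y_i(s)}2,\qquad y_i(s)\in\{\pm1\}.$$
Choose $\beta_{ji}\in[-\pi/2,\pi/2]$ with $2\beta_{ji}\equiv2\pi x_j2^i\pmod{2\pi}$, and put $Y_j(s)=\sum_i\beta_{ji}y_i(s)$. Since $2^Lx_j$ is an integer, there are phases $\varphi_j'$, not depending on $s$, such that
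$$\cos(2\pi x_js+\varphi_j)=\cos(Y_j(s)+\varphi_j').$$

Let $\lambda=11\sqrt{L\log L}$, and call $s$ *typical* if $|Y_j(s)|\le\lambda$ for all $j$. For a uniform shift $z$, the signs $y_i(s)$ are independent and uniform. By Hoeffding's inequality, a given token is atypical with probability at most
$$2r\exp\big(-2\lambda^2/(\pi^2L)\big)\le2L^{-8}.$$

Sum the fraction of atypical points of $T$ over the steps $t<m$. The expectation of this sum over the input and the shift is at most $2L^{-7}$. Fix one shift for which the expectation over the input is at most $2L^{-7}$. By Markov's inequality, with high probability the atypical fraction is at most $L^{-3}$ at every step.

Let $R$ be the smallest even integer at least $6\lambda$. The features of the head are the multilinear monomials of degree at most $R$ in $y_0(s),\dots,y_{L-1}(s)$. They do not depend on the input, and their number is at most $(L+1)^R=\exp(O(\sqrt L\log^{3/2}L))$.

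**Step 4: The logits.** Let $P_j(Y)$ be the Taylor polynomial of degree $R-1$ of $\cos(Y+\varphi_j')$ at zero, minus $Y^R/R!$. By Taylor's theorem,
$$0\le\cos(Y+\varphi_j')-P_j(Y)\le2Y^R/R!\qquad\text{for all real }Y.$$
For $|Y|\le\lambda$, the right side is at most $2^{1-R}$. Put $\widetilde G(s)=\frac\Lambda r\sum_jP_j(Y_j(s))$. By (8), $\widetilde G\le G+2\epsilon$ at every token, and $\widetilde G\ge G-3\epsilon$ at every typical token.

The logits $L^2(\widetilde G-1)$ lie in the span of the features, so they define a hidden state $h$. By (7), their exponentials have three properties.

- Their sum outside $T$ is at most $v\exp(1-L)$, which is exponentially small in $L$.
- On $T$, each is at most $\exp(2L^{-4})$.
- On the typical points of $T$, each is at least $\exp(-3L^{-4})$.

The normalizing constant is therefore $2^t(1+O(L^{-3}))$, and each typical point of $T$ has probability $2^{-t}(1+O(L^{-3}))$. This gives $\mathrm{TV}(\alpha_t^*,q_h)=O(L^{-3})$.

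Finally, $\alpha_t^*/\bar q_h\le1+O(L^{-2})$ on the typical points of $T$, and $\alpha_t^*/\bar q_h\le L^2v$ everywhere. Hence
$$\mathrm{KL}(\alpha_t^*\,\|\,\bar q_h)\le O(L^{-2})+L^{-3}\log(L^2v)=O(L^{-2}).\qquad∎$$
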